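\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,indentfirst,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\K}{\mathbb K}
\newcommand{\ii}{\mathrm i}
\newcommand{\B}{\mathcal B}
\newcommand{\cS}{\mathcal S}
\newcommand{\cP}{\mathcal P}
\newcommand{\eps}{\varepsilon}
\newcommand{\om}{\omega}

\title{Boundary stabilization of 1-D quasilinear hyperbolic systems under an arbitrary gradient bound:\\ an arithmetic condition on the speeds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n\times n$ inhomogeneous quasilinear hyperbolic systems whose speeds at the equilibrium are constant, distinct and nonzero, under the linear backstepping feedback. We prove that solutions of small amplitude decay at any prescribed exponential rate, in $L^2$ and in $L^\infty$, as long as their gradient stays below an arbitrary given bound. No derivative has to be small. The result requires a transcendence condition on the speeds, which almost all speeds satisfy. This condition cannot be dropped. For a set of algebraic speed ratios that is dense in a half-line, every nondegenerate homogeneous $3\times3$ system with one negative speed has a linear reflection law for which no integral feedback gives any uniform decay. For the compressible Euler equations the estimate holds at every transcendental subsonic Mach number, and it fails at Mach number $1/3$ for a suitable inlet condition.
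\end{abstract}

\section{Introduction and Main Result}\label{s1}

The object of this paper is the $n\times n$ system
\begin{align}\label{sys}
u_t+A(x,u)u_x=F(x,u),\qquad x\in[0,1],\ t\ge0,
\end{align}
where $A$ and $F$ are smooth and $F(x,0)=0$. We suppose that $A(x,0)=\Lambda=\mathrm{diag}(\Lambda_1,\dots,\Lambda_n)$ does not depend on $x$ and that, for some $1\le m<n$,
\begin{align}\label{order}
\Lambda_1<\dots<\Lambda_m<0<\Lambda_{m+1}<\dots<\Lambda_n .
\end{align}
Write $u=(u_-,u_+)\in\R^m\times\R^{n-m}$. Waves are reflected at $x=0$, and a feedback acts at $x=1$:
\begin{align}
&x=0:\ u_+=G(u_-),\label{bc0}\\
&x=1:\ u_-=\B u(t):=\int_0^1\mathcal K(\xi)u(t,\xi)\,d\xi.\label{bc1}
\end{align}
Here $G$ is smooth, $G(0)=0$, and $\mathcal K\in L^2(0,1;\R^{m\times n})$. With $\Sigma(x)=F_u(x,0)$ and $Q=G'(0)$, the linearized closed loop is
\begin{align}\label{lin}
w_t+\Lambda w_x=\Sigma(x)w,\qquad w_+(t,0)=Qw_-(t,0),\qquad w_-(t,1)=\B w(t).
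\end{align}

Hu, Vazquez, Di Meglio and Krstic \cite{HVDK} use backstepping to obtain a kernel $\mathcal K$ for which all solutions of \eqref{lin} vanish in finite time. They prove that the same feedback makes the nonlinear system decay at any prescribed rate when the data are small in $H^2$. Neither the feedback nor the linear theory involves a derivative of the state, yet the nonlinear theorem needs two small derivatives. It does not cover a ripple such as $\eps\sin(x/\eps)$, however small $\eps$ is. This leads to the following question.

\medskip
\textbf{Problem (AS).} Let $M>0$ be arbitrary. Does the backstepping feedback make all solutions of sufficiently small \emph{amplitude} decay exponentially, with uniform constants, as long as $|u_x|\le M$?
\medskip

Three groups of earlier results bear on this problem. The first concerns classical solutions with small derivatives. The method of characteristics \cite{GL,Li} and the finite-time feedbacks of \cite{CN20} require small $C^1$ data. The Lyapunov method of \cite{CBA} and backstepping \cite{CVKB,HVDK} require small $H^2$ data. Coron and Nguyen \cite{CN15} showed that stability can depend on which of these norms is used.

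The second group allows steep solutions. Entropy solutions of small total variation are stabilized in \cite{CEGGP} for $2\times2$ systems. The preprint \cite{LG} constructs global classical solutions with large initial gradients under dissipative boundary feedback, in a $W^{1,1}$ framework. Bastin, Coron and Hayat \cite{BCH} obtain stability in $L^1$ and $L^\infty$ with no condition on derivatives, for scalar laws coupled only through the boundary.

The third group describes what happens when the amplitude is small but the total variation is not. For $n\ge3$, two oscillating waves then create a third one of comparable size. This resonance was described by Majda and Rosales \cite{MR} and justified by Joly, M\'etivier and Rauch \cite{JMR93}. It can send waves back towards $x=0$, and an integral feedback does not see them.

We show that the answer to Problem (AS) depends on the arithmetic nature of the speeds. Put $s_i=1/\Lambda_i$. Call $s_i-s_j$ an \emph{inner gap} if $i\ne j$ and $\Lambda_i\Lambda_j>0$. If $n\ge3$, fix an inner gap $g$, let $\K$ be the field generated over $\Q$ by the ratios of inner gaps, and set
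\[
\zeta=(s_n-s_1)/g .
\]
Our hypothesis, which does not depend on the choice of $g$, is
\begin{center}
\textbf{(T)}\quad either $m=n-1$, or $\zeta$ is transcendental over $\K$.
\end{center}
It holds when the $\Lambda_i$ are algebraically independent, hence for almost all speeds. It places no restriction on the nonlinear terms, on $\Sigma$ or on $Q$.

\begin{thm}\label{main}
Assume \eqref{order} and {\rm(T)}. Suppose that the solutions of \eqref{lin} satisfy $\|w(t)\|_{L^2}\le c_0e^{-\lambda_0t}\|w(0)\|_{L^2}$. Then for every $M>0$ and $0<\lambda<\lambda_0$ there are $\delta,c>0$ with the following property. If $u$ is a Lipschitz solution of \eqref{sys}, \eqref{bc0}, \eqref{bc1} on some time interval $[0,t_*]$, with $|u_x|\le M$ there and $\|u(0)\|_{L^2}\le\delta$, then
\begin{align}\label{decay}
\|u(t)\|_{L^p}\le c\,e^{-\lambda t}\|u(0)\|_{L^p},\qquad 0\le t\le t_*,\quad p\in\{2,\infty\}.
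\end{align}
For the backstepping kernel this holds for every $\lambda>0$.
\end{thm}

For data such as $\eps\sin(x/\eps)$, the gradient bound is needed only during a fixed time.

\begin{cor}\label{cor}
Assume \eqref{order} and {\rm(T)}, and let $\mathcal K$ be the backstepping kernel. For every $M>0$ there are $\delta,t_*>0$ such that the following holds. Let $u$ be a $W^{2,\infty}$ closed-loop solution on $[0,t_*]$ with $|u_x|\le M$, $\|u(0)\|_{L^\infty}\le\delta$ and $\|u(0)\|_{L^\infty}\|u(0)\|_{W^{2,\infty}}\le M$. Then $u$ extends to all $t\ge0$, and $e^{\lambda t}\|u(t)\|_{C^1}\to0$ for every $\lambda$.
\end{cor}

The first case in which (T) is a restriction is $n=3$, $m=1$. Then $\K=\Q$ and $\zeta=(s_3-s_1)/(s_2-s_3)>0$. Let
\[
\mathcal E=\{1,2,3,\dots\}\cup\big\{(5\cdot3^h)^{1/d}:\ d,h\in\Z,\ d\ge2,\ h\ge d-1\big\}.
\]
The closure of $\mathcal E$ contains $[3,\infty)$. We write $\lambda_i,l_i,r_i$ for the eigenvalues and the left and right eigenvectors of $A$.

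\begin{thm}\label{neg}
Let $n=3$, $m=1$, $A=A(u)$, $F=0$ and $\zeta\in\mathcal E$. Assume that, at $u=0$,
\begin{align}\label{nondeg}
l_1\cdot[r_2,r_3]\ne0,\qquad \nabla\lambda_3\cdot r_3\ne0,\qquad\text{and, unless $\zeta=1$,}\quad\nabla\lambda_2\cdot r_2\ne0 .
\end{align}
Then there are a linear map $G$ and constants $M,c>0$ with the following property. For every kernel $\mathcal K\in L^2$ and all $t_*,\delta>0$, the closed loop has a $W^{2,\infty}$ solution on $[0,t_*]$ such that
\[
|u_x|\le M,\qquad 0<\|u(0)\|_{L^\infty}\le\delta,\qquad \|u(t)\|_{L^2}\ge c\,\|u(0)\|_{L^\infty}\quad(0\le t\le t_*).
\]
\end{thm}

Thus \eqref{decay} fails for every $\lambda>0$ and every kernel, although \eqref{lin} is finite-time stable with $\mathcal K=0$.

\begin{rem}\rm
Consider the Euler equations of an ideal gas near a uniform flow with Mach number $\mathrm{Ma}\in(0,1)$, with inlet $x=0$ and outlet $x=1$. Then $n=3$, $m=1$ and $\zeta=2\mathrm{Ma}/(1-\mathrm{Ma})$. In terms of pressure, velocity and entropy, $r_{1,3}=\partial_v\mp Z\partial_p$ and $r_2=\partial_S$, where $Z=\sqrt{\gamma p\rho}$. Hence $[r_2,r_3]=Z_S(r_3-r_1)/(2Z)$ with $Z_S\ne0$. The third field is genuinely nonlinear. So, with the non-reflecting outlet $\mathcal K=0$, estimate \eqref{decay} holds for every rate and every inlet law if $\mathrm{Ma}$ is transcendental. It fails for some linear inlet law if $\mathrm{Ma}=1/3$.
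\end{rem}

\begin{rem}\rm
The bound $|u_x|\le M$ is a hypothesis of Theorem \ref{main}, and we do not prove that it persists. Some such hypothesis is to be expected: shocks can form before the control has any effect, and resonance can amplify small solutions by unbounded factors in bounded time \cite{JMR94}. The reflection coefficients in Theorem \ref{neg} are large. We do not treat algebraic $\zeta\notin\mathcal E$, or equilibrium speeds that vary with $x$.
\end{rem}

The proof of Theorem \ref{main} is by contradiction. From a sequence of slowly decaying solutions we extract a solution of the equations of resonant geometric optics, possibly with infinitely many independent frequencies. This step adapts compensated compactness \cite{Ta} and ideas developed for semilinear waves in \cite{JMR95,MS}. The main step is then to follow a finite-dimensional space of frequencies that carries all but a rapidly decaying part of the energy. The boundary conditions erode this space and resonance enlarges it. We show that under (T) erosion wins. The underlying fact, that a transcendental dilation cannot preserve a finite additive structure, is familiar from work on sums of dilates \cite{KL}.

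In \S\ref{s2} we collect the linear estimates. The profile equations are derived in \S\ref{s3}. Theorems \ref{main} and \ref{neg} are proved in \S\ref{s4} and \S\ref{s5}. Appendix \ref{A} contains a compactness lemma. Appendix \ref{Bapp} contains standard facts on classical solutions and the proof of Corollary \ref{cor}.

\section{Preliminaries--Linear Case}\label{s2}

We use one fact about backstepping. By \cite[Theorem 2.1]{HVDK}, which builds on \cite{HDVK}, there are a bounded kernel $\mathcal K$ and a time $t_F$ such that every $L^2$ solution of \eqref{lin} vanishes for $t>t_F$. (The diagonal of $\Sigma$ is first removed by the scaling in \cite[\S3]{HVDK}.) For this kernel, $\lambda_0$ in Theorem \ref{main} is arbitrary.

Set
\[
D_i=\partial_t+\Lambda_i\partial_x,\qquad\varphi_i=t-s_ix,\qquad T=2\max_i|s_i|.
\]
Thus $D_i\varphi_i=0$. A backward characteristic, continued along a negative family if it meets $x=0$, reaches $x=1$ within time $T$.

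\begin{lemma}\label{gron}
Let $e_1,\dots,e_n\ge0$ be locally bounded, put $e=\sum e_i$, and suppose that $|D_ie_i|\le Ce$.

{\rm(a)} If $\sum_{j>m}e_j(t,0)\le C\sum_{r\le m}e_r(t,0)$ and $\sum_{r\le m}e_r(t,1)\le C\|e(t)\|_{L^1}$, then for $t'\ge t$ and $p\in\{1,\infty\}$,
\[
\|e(t')\|_{L^p}\le C'e^{C'(t'-t)}\|e(t)\|_{L^p},\qquad \|e(t+T)\|_{L^\infty}\le C'\|e(t)\|_{L^1}.
\]

{\rm(b)} For all $x,x'\in[0,1]$,
\[
\int_{t_1}^{t_2}e(t,x)\,dt\le C'\int_{t_1-T/2}^{t_2+T/2}e(t,x')\,dt .
\]
\end{lemma}

\begin{proof}
(a) Differentiate $\int_0^1(L\sum_{r\le m}e_r+\sum_{j>m}e_j)\,dx$, with $L$ large. This gives the $L^1$ estimate, and also bounds the time integrals of all boundary traces. For $j\ne i$, apply the divergence theorem to $(e_j,\Lambda_je_j)$ on one side of an $i$-characteristic. It shows that the integral of $e_j$ along that characteristic obeys the same bound. Both $L^\infty$ estimates now follow from Gronwall's lemma along backward characteristics.

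(b) We have $|(\partial_x+s_i\partial_t)e_i|\le C|s_i|e$. Integrate over a time interval whose ends move inwards at rate $T/2$ as the position goes from $x'$ to $x$, and apply Gronwall's lemma.
\end{proof}

For a function $f\ge0$ attached to the family $i$, put
\begin{align}\label{sharp}
f^\sharp(\sigma):=\sup_{x\in[0,1]}f(\sigma+s_ix,x)\le\int_0^1\big(f+|s_iD_if|\big)(\sigma+s_ix,x)\,dx .
\end{align}
If $j\ne k$, then $(\varphi_j,\varphi_k)$ are linear coordinates. Hence, for nonnegative functions $f,h$ of one variable,
\begin{align}\label{trans}
\iint f(\varphi_j)h(\varphi_k)\,dt\,dx\le C\|f\|_{L^1}\|h\|_{L^1}.
\end{align}

\section{Profile equations for the nonlinear closed loop}\label{s3}

In \S\ref{s3} and \S\ref{s4}, $C$ denotes constants that depend only on the system, on $\mathcal K$ and on $M$. In particular they do not depend on time. The symbol $O(\cdot)$ is uniform on bounded time intervals.

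\subsection{Reduction to a sequence}

As long as $|u|\le1$ and $|u_x|\le M$, we have $|D_iu_i|\le C|u|$. So Lemma \ref{gron}(a) applies to $e_i=u_i^2$. Also $\|u\|_{L^\infty}\le C\|u\|_{L^2}^{2/3}$, so a solution with small $L^2$ data stays uniformly small on any given time interval.

It is therefore enough to find $N$ and $\delta$ such that every solution on $[0,N]$ with $|u_x|\le M$ and $\|u(0)\|_{L^2}\le\delta$ satisfies
\begin{align}\label{claim}
\|u(t)\|_{L^2}\le e^{-\lambda t}\|u(0)\|_{L^2}\quad\text{for some }t\in[1,N].
\end{align}
Indeed, one iterates \eqref{claim}, and uses Lemma \ref{gron}(a) for the intermediate times and for the passage to $L^\infty$.

Suppose that no such $N,\delta$ exist. Then there are solutions $u^\nu$ on $[0,\nu]$ that violate \eqref{claim} with $N=\nu$, such that $\sup|u^\nu|\to0$ and $\eps_\nu:=\|u^\nu(0)\|_{L^2}>0$. Put
\[
w^\nu(t,x)=u^\nu(t+T,x)/\eps_\nu .
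\]
We often omit $\nu$. By Lemma \ref{gron}(a),
\begin{align}\label{bounds}
w=O(1),\quad D_iw_i=O(1),\quad \eps|\nabla_{t,x}w|\le C,\quad \|w(t)\|_{L^2}\ge e^{-\lambda(t+T)}\ \ (t\ge1).
\end{align}
With $\Gamma_{ijk}(x)=\partial_{u_j}A_{ik}(x,0)$, equation \eqref{sys} reads
\begin{align}\label{weq}
D_iw_i=\sum_j\Sigma_{ij}w_j-\sum_{j,k}\Gamma_{ijk}\,w_j\,\eps\partial_xw_k+O(\eps).
\end{align}
The functions $\B w^\nu(t)$ are locally equicontinuous. For a smooth compactly supported kernel this follows from $D_iw_i=O(1)$ by integration by parts, and the general case follows by density.

\subsection{Frequencies and amplitudes}

All limits in $\nu$ are taken along a fixed nonprincipal ultrafilter. In the real vector space of all real sequences, choose a linear complement $\mathcal V$ of the sequences that have a finite limit. Thus $|\om_\nu|\to\infty$ for each nonzero $\om\in\mathcal V$. For $\om\in\mathcal V$ define
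\[
\bar\om=\lim\eps_\nu\om_\nu\in[-\infty,\infty],\qquad a_{i,\om}=\text{weak-}*\lim\ e^{-\ii\om_\nu\varphi_i}w_i^\nu .
\]
Since $D_iw_i=O(1)$, the function $a_{i,\om}$ is Lipschitz along $i$-characteristics, and the weak limit also holds on each line $x=\mathrm{const}$.

Distinct exponentials are asymptotically orthogonal. By Bessel's inequality, $\sum_\om(|a_{i,\om}|^2+|D_ia_{i,\om}|^2)=O(1)$, so only countably many amplitudes are nonzero. If $\bar\om=\pm\infty$, an integration by parts in $t$ gives $a_{i,\om}=0$. Let $V\subset\mathcal V$ be the span, over $\Q(s_1,\dots,s_n)$, of the frequencies that have a nonzero amplitude. It is countable, and $\om\mapsto\bar\om$ is finite and linear on it.

Let $X$ be the compact dual of the discrete group $V$, with its Haar probability measure, and let $\chi_\om$ be the character of $X$ given by $\om$. Define
\[
W_i(t,x,\cdot)=\sum_{\om\in V}a_{i,\om}\chi_\om,\qquad\partial W_i=\sum_{\om\in V}\ii\bar\om\,a_{i,\om}\chi_\om .
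\]
The operator $\partial$ is the derivative along a one-parameter subgroup of $X$.

We shall use the Fej\'er polynomials
\begin{align}\label{fejer}
\frac1{\#B}\Big|\sum_{\om\in B}\chi_\om\Big|^2=\sum_\om\kappa_\om\chi_\om,\qquad B\subset V\text{ finite}.
\end{align}
Here $\kappa_0=1$ and $\kappa_\om=\kappa_{-\om}\in[0,1]$. If $B$ is a large box in the group generated by a given finite set, then $\kappa_\om$ is close to $1$ on that set.

For $\xi\in X$, the function $\sum\kappa_\om\chi_\om(\xi)e^{-\ii\om_\nu\varphi_i}$ is nonnegative and tends weakly to $1$. Multiply it by $w_i$ or by $\eps\partial_tw_i$, pass to the limit, and let $\kappa_\om\to1$. We get $W_i=O(1)$ and $|\partial W_i|\le C$. In particular
\begin{align}\label{grad}
\sum_\om\bar\om^2|a_{i,\om}(t,x)|^2\le C .
\end{align}

The next lemma says that the amplitudes capture all the energy after time $T$. It is proved in Appendix \ref{A}.

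\begin{lemma}\label{ap}
On $\{t>T\}$, for every $\om\in V$, the weak limit of $e^{-\ii\om_\nu\varphi_i}(w_i^\nu)^2$ is the Fourier coefficient $\widehat{W_i^2}(\om)$. In particular $(w_i^\nu)^2\rightharpoonup\sum_\om|a_{i,\om}|^2$.
\end{lemma}

\subsection{The limit system}

For $j\ne k$ put $\alpha_{ijk}=(s_i-s_k)/(s_j-s_k)$. Then
\begin{align}\label{alpha}
\alpha_{ijk}+\alpha_{ikj}=1,\qquad\alpha_{ijk}s_j+\alpha_{ikj}s_k=s_i,
\end{align}
that is, $\varphi_i=\alpha_{ijk}\varphi_j+\alpha_{ikj}\varphi_k$.

\begin{proposition}\label{profile}
The vector $(a_{i,0})_i$ solves \eqref{lin}. For $\om\ne0$ and $t>T$,
\begin{align}
&D_ia_{i,\om}=(\Sigma_{ii}+\ii\bar\om c_i)a_{i,\om}+b_i\,\widehat{W_i\partial W_i}(\om)+S_{i,\om},\label{peq}\\
&S_{i,\om}=\ii\bar\om\sum_{j,k}\gamma_{ijk}\,a_{j,\alpha_{ijk}\om}\,a_{k,\alpha_{ikj}\om},\label{S}\\
&a_{+,\om}(t,0)=Qa_{-,\om}(t,0),\qquad a_{-,\om}(t,1)=0.\label{pbc}
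\end{align}
The sum is over $j,k$ such that $i,j,k$ are distinct. The coefficients $b_i=s_i\Gamma_{iii}$, $c_i=s_i\sum_{j\ne i}\Gamma_{iji}a_{j,0}$ and $\gamma_{ijk}=s_k\alpha_{ikj}\Gamma_{ijk}$ are real.
\end{proposition}

\begin{proof}
Multiply \eqref{weq} by $e^{-\ii\om_\nu\varphi_i}$. For $j\ne k$, \eqref{bounds} gives
\begin{align}\label{null}
w_j\,\eps\partial_xw_k=\frac{\eps D_j(w_jw_k)}{\Lambda_j-\Lambda_k}+O(\eps).
\end{align}
By the div--curl lemma \cite{Ta}, if $f,h,D_jf,D_kh$ are bounded sequences and $j\ne k$, the weak limit of $fh$ is the product of the weak limits. By \eqref{alpha}, it follows that
\[
e^{-\ii\om_\nu\varphi_i}w_jw_k\rightharpoonup a_{j,\alpha_{ijk}\om}\,a_{k,\alpha_{ikj}\om}.
\]
Since $D_j\varphi_i/(\Lambda_j-\Lambda_k)=-s_k\alpha_{ikj}$, we obtain
\[
e^{-\ii\om_\nu\varphi_i}w_j\,\eps\partial_xw_k\rightharpoonup-\ii s_k\alpha_{ikj}\bar\om\;a_{j,\alpha_{ijk}\om}\,a_{k,\alpha_{ikj}\om}.
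\]
This is zero for $j=i$. It gives the term with $c_i$ for $k=i$, and $S_{i,\om}$ otherwise.

For $j=k\ne i$, the product $w_j\eps\partial_xw_j$ is a multiple of $\eps D_i(w_j^2)$ up to $O(\eps)$, and contributes nothing. For $j=k=i$ it equals $\eps\partial_x(w_i^2)/2$, and Lemma \ref{ap} applies. The linear terms with $j\ne i$ tend weakly to zero when $\om\ne0$, by integration by parts along $D_j$.

For $\om=0$, all quadratic terms tend weakly to zero on $\{t>0\}$. The boundary conditions follow from \eqref{bc0}, \eqref{bc1} and the equicontinuity of $\B w^\nu$.
\end{proof}

\section{Proof of Theorem \ref{main}}\label{s4}

\subsection{Definitions}

Let $H$ be a $\Q$-subspace of $V$ and $\mathcal C$ a coset of $H$. For integers $p\ge2$ put $\Omega_p=[pT,(p+1)T]\times[0,1]$, and define
\[
e_{i,\mathcal C}=\sum_{\om\in\mathcal C}|a_{i,\om}|^2,\qquad E_i^H=\sum_{\om\notin H}|a_{i,\om}|^2,\qquad R_p(H)=\Big(\iint_{\Omega_p}\sum_iE_i^H\Big)^{1/2}.
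\]
Thus $R_p(H)$ measures the part of the solution whose frequencies lie outside $H$. We shall show that $R_p(\{0\})$ decays fast along a subsequence.

\subsection{Analyzing the growth of $R_p(H)$}

\begin{lemma}\label{coset}
For every $\Q$-subspace $H$,
\begin{align}\label{star}
\sum_{\mathcal C\ne H}|D_ie_{i,\mathcal C}|\le CE_i^H+\sum_{\om\notin H}|S_{i,\om}|^2 .
\end{align}
\end{lemma}

\begin{proof}
Multiply \eqref{peq} by $2\overline{a_{i,\om}}$, take the real part, and sum over $\om\in\mathcal C$. The term with $c_i$ drops out, and only the term with $b_i$ needs an argument.

Omit the index $i$. Let $W_{\mathcal C}$ be the part of $W$ with spectrum in $\mathcal C$, and write $W=W_H+W'$. The function $W_H$ is the average of the translates of $W$ by the annihilator of $H$, so $|\partial W_H|\le C$. We have
\[
W\partial W=W_H\partial W_H+W_H\partial W'+W'\partial W .
\]
The first term has its spectrum in $H$. The second contributes
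\[
2\,\mathrm{Re}\int_X\overline{W_{\mathcal C}}\,W_H\,\partial W_{\mathcal C}=-\int_X\partial W_H\,|W_{\mathcal C}|^2,
\]
whose absolute value is at most $Ce_{\mathcal C}$. For the third, orthogonality and the Cauchy--Schwarz inequality give
\[
\sum_{\mathcal C\ne H}\Big|\int_X\overline{W_{\mathcal C}}\,W'\partial W\Big|\le\|W'\|_{L^2(X)}\|W'\partial W\|_{L^2(X)}\le CE^H.\qedhere
\]
\end{proof}

Call subspaces $H_1,\dots,H_n$ \emph{compatible} if, for distinct $i,j,k$, the conditions $\alpha_{ijk}\om\in H_j$ and $\alpha_{ikj}\om\in H_k$ imply $\om\in H_i$. Suppose that this holds and that $\om\notin H_i$. In each product in \eqref{S}, one factor then has its frequency outside its own subspace. The other factor, multiplied by $\bar\om$, is bounded by \eqref{grad}. Hence
\begin{align}\label{comp}
|D_iE_i^{H_i}|\le\sum_{\mathcal C\ne H_i}|D_ie_{i,\mathcal C}|\le C\sum_jE_j^{H_j}.
\end{align}

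By the first identity in \eqref{alpha}, the choice $H_1=\dots=H_n=H$ is compatible. Lemma \ref{gron}(a), its proof, and \eqref{pbc} therefore give
\begin{align}\label{P1}
R_{p+1}(H)\le CR_p(H),\qquad\int_{pT}^{(p+3)T}\sum_iE_i^H(t,1)\,dt\le CR_{p-1}(H)^2\quad(p\ge3).
\end{align}
The second identity in \eqref{alpha} allows us to shrink $H$. Set
\[
H^\flat=\sum_{r\le m<j}\frac{s_j-s_n}{s_r-s_n}\,H,\qquad H^-=H\cap H^\flat .
\]

\begin{proposition}\label{erode}
There is $C_0\ge1$ such that $R_{p+2}(H^-)\le C_0R_p(H)$ for all $H$ and $p$.
\end{proposition}

\begin{proof}
Let $H'=\sum_{j>m}(s_j-s_n)H$ and $H_i=\{\om\in V:(s_i-s_n)\om\in H'\}$. These subspaces are compatible by \eqref{alpha}. Moreover $H_j\supset H$ for $j>m$, and $H_r\subset H^\flat$ for $r\le m$.

At $x=1$ we have $E_r^{H_r}=0$ for $r\le m$, and $E_j^{H_j}\le E_j^H$ for $j>m$. By \eqref{P1}, the integral of $\sum_iE_i^{H_i}(t,1)$ over $[(p+1)T,(p+4)T]$ is at most $CR_p(H)^2$.

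Lemma \ref{gron}(b) transfers this bound to $x=0$, on $[(p+\frac32)T,(p+\frac72)T]$. There it bounds $E_r^{H^\flat}$ for $r\le m$, and hence, by \eqref{pbc}, every $E_i^{H^\flat}$. A second application of Lemma \ref{gron}(b), now to $(E_i^{H^\flat})_i$, gives $R_{p+2}(H^\flat)\le CR_p(H)$. Finally $E_i^{H^-}\le E_i^H+E_i^{H^\flat}$.
\end{proof}

If $m=n-1$, then $V^-=\{0\}$, while $R_p(V)=0$. In that case $R_p(\{0\})=0$ for $p\ge4$. From now until \S\ref{end} we assume that $m<n-1$, so that $\zeta$ is transcendental over $\K$.

\subsection{Analyzing the resonant terms}

Let $\cS$ be the finite set consisting of $1$ and the numbers $\alpha_{ijk}^{\pm1}$ with $i,j,k$ distinct. Write $\cS H=\sum_{\alpha\in\cS}\alpha H$. The next result shows that a controlled enlargement of $H$ reduces $R_p$ by any desired factor.

\begin{proposition}\label{contract}
For every $\vartheta\in(0,1)$ there are $L>1$, $\eta>0$ and $K$ with the following property. Let $H$ be a $\K$-subspace, and suppose that $R_p(H)\le\beta$ with $\beta>0$. Then there is a $\K$-subspace $Z$ with $\dim_\K Z\le K$ such that
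\[
R_{p+2}(\cS^3H+Z)\le\vartheta\beta .
\]
One can take $Z=\{0\}$ if $\mathcal N(p,\beta)\le\eta$, where
\[
\mathcal N(p,\beta)=\sum_{i,j,k\ \mathrm{distinct}}\ \iint_{\Omega_{p+1}\cup\Omega_{p+2}}\ \sum_{L^{-1}\le\beta|\bar\om|\le L}\bar\om^2|a_{j,\alpha_{ijk}\om}|^2 .
\]
\end{proposition}

\begin{proof}
Put $\Omega'=\Omega_{p+1}\cup\Omega_{p+2}$ and $H^+=\cS^3H+Z$, with $Z$ to be chosen. Integrate \eqref{star} for $H^+$ along backward characteristics until they reach $x=1$, where the incoming amplitudes vanish. This shows that $R_{p+2}(H^+)^2$ is at most $C$ times the sum, over distinct $i,j,k$, of
\[
I=\iint_{\Omega'}\sum_{\om\notin H^+}\bar\om^2|a_{j,\alpha\om}|^2|a_{k,\alpha'\om}|^2,\qquad\alpha=\alpha_{ijk},\quad\alpha'=\alpha_{ikj}.
\]
In this sum $\alpha\om\notin H$ and $\alpha'\om\notin H$.

Below, $\|f^\sharp\|$ is the $L^1$ norm of $f^\sharp$ over the characteristics that meet $\Omega'$. By \eqref{sharp}, \eqref{comp} and \eqref{P1}, every subspace $\widetilde H\supset H$ satisfies
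\begin{align}\label{sumsharp}
\sum_i\sum_{\mathcal C\ne\widetilde H}\|e_{i,\mathcal C}^\sharp\|\le C\beta^2,
\end{align}
where $\mathcal C$ runs over the cosets of $\widetilde H$. We split $I$ according to the size of $\beta|\bar\om|$.

\emph{Low frequencies: $\beta|\bar\om|<1/L$.} By \eqref{trans} and \eqref{sumsharp}, their contribution is at most
\[
(L\beta)^{-2}\iint_{\Omega'}E_j^HE_k^H\le C\beta^2/L^2.
\]

\emph{High frequencies: $\beta|\bar\om|>L$.} By \eqref{grad}, $|a_{k,\alpha'\om}|\le C\beta/L$ and $\sum\bar\om^2|a_{j,\alpha\om}|^2\le C$. Their contribution is again at most $C\beta^2/L^2$.

\emph{The remaining frequencies.} Here $|a_{k,\alpha'\om}|\le CL\beta$ by \eqref{grad}. If $\mathcal N(p,\beta)\le\eta$, their contribution is at most $CL^2\eta\beta^2$, with $Z=\{0\}$.

Otherwise put $\widetilde H=\cS^2H$. Call a coset $\mathcal C'\ne\widetilde H$ of $\widetilde H$ \emph{heavy} if $\|e^\sharp_{k,\mathcal C'}\|>\eta\beta^2$ for some $k$, and \emph{light} if not. By \eqref{sumsharp} there are at most $C/\eta$ heavy cosets. Let $Z_0$ be the $\K$-span of one representative of each, and let $Z=\cS Z_0$.

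If $\om\notin H^+=\cS(\widetilde H+Z_0)$, then $\alpha'\om$ lies in a light coset of $\widetilde H$. That coset is determined by the $H$-coset $\mathcal C$ of $\alpha\om$, since it equals $\mathcal C'(\mathcal C):=(\alpha'/\alpha)\mathcal C+\widetilde H$. By \eqref{trans} and \eqref{sumsharp}, the contribution of the remaining frequencies is at most
\[
\frac{L^2}{\beta^2}\sum_{\substack{\mathcal C\ne H\\ \mathcal C'(\mathcal C)\ \mathrm{light}}}\iint_{\Omega'}e^\sharp_{j,\mathcal C}(\varphi_j)\,e^\sharp_{k,\mathcal C'(\mathcal C)}(\varphi_k)\le CL^2\eta\beta^2 .
\]

In both cases $R_{p+2}(H^+)^2\le C(L^{-2}+L^2\eta)\beta^2$. Choose $L$ large, and then $\eta$ small.
\end{proof}

\subsection{Analyzing the dimension of $H$}

Let $\cP_q\subset\R$ be the set of polynomials in $\zeta$ over $\K$ of degree at most $q$. For a finite-dimensional $\K$-subspace $H$ put
\[
\Phi(H)=\dim_\K\cP_{m-1}H,\qquad\text{where }\cP_qH=H+\zeta H+\dots+\zeta^qH.
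\]
Let $H^{(q)}$ be the result of applying $H\mapsto H^-$ $q$ times.

\begin{lemma}\label{alg}
There is an integer $\ell\ge1$, depending only on the speeds, such that $\Phi(\cS^3H^{(\ell)})\le\Phi(H)-1$ for every finite-dimensional $\K$-subspace $H\ne\{0\}$.
\end{lemma}

\begin{proof}
For $j>m$ we have $s_j-s_n\in g\K$. For $r\le m$ we have $s_n-s_r=g(\zeta+k_r)$ with $k_r\in\K$. Hence $H^\flat\subset\sum_r(\zeta+k_r)^{-1}H$.

The monic polynomial $\prod_{r\le m}(\zeta+k_r)$ therefore maps $H^-$ into $\cP_{m-1}H$. Since also $H^-\subset H$, we get $\cP_mH^-\subset\cP_{m-1}H$. By induction,
\[
\cP_{m-1+q}H^{(q)}\subset\cP_{m-1}H .
\]

Every element of $\cS$ belongs to $\K(\zeta)$. Choose $P_0\ne0$ in $\K[\zeta]$, and $\ell$, such that $P_0\alpha\alpha'\alpha''\in\cP_{\ell-1}$ for all $\alpha,\alpha',\alpha''\in\cS$. Put $Y=\cP_{m+\ell-2}H^{(\ell)}$. Then
\[
\Phi(\cS^3H^{(\ell)})\le\dim Y,\qquad\dim(Y+\zeta Y)\le\Phi(H).
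\]
If $Y=\{0\}$ we are done. If not, then $Y+\zeta Y\ne Y$, because otherwise the Cayley--Hamilton theorem would make $\zeta$ algebraic over $\K$.
\end{proof}

\begin{proposition}\label{fast}
$\liminf_{p\to\infty}e^{\lambda_0pT}R_p(\{0\})<\infty$.
\end{proposition}

\begin{proof}
Put $\varrho=e^{-\lambda_0(2\ell+2)T}$ and $\vartheta=\varrho\,C_0^{-\ell}$, and take $L,\eta,K$ from Proposition \ref{contract}. Let $p_q=2+q(2\ell+2)$ and $\beta_0=1+R_2(\{0\})$.

For each integer $h\ge0$ we construct finite-dimensional $\K$-subspaces $H_{h,q}$, $q\ge0$, such that
\begin{align}\label{sched}
R_{p_q}(H_{h,q})\le\beta_0\varrho^{\,q-h}.
\end{align}
Start with $H_{h,0}=\{0\}$. Given $H_{h,q}$, apply Proposition \ref{erode} $\ell$ times. Then apply Proposition \ref{contract} with $p=p_q+2\ell$ and $\beta=C_0^\ell\beta_0\varrho^{\,q-h}$. This gives
\[
H_{h,q+1}=\cS^3H_{h,q}^{(\ell)}+Z,
\]
which satisfies \eqref{sched} with $q+1$ in place of $q$.

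Call the pair $(h,q)$ \emph{bad} if $\mathcal N(p,\beta)>\eta$ for these values of $p$ and $\beta$. For all other pairs we take $Z=\{0\}$. By Lemma \ref{alg},
\begin{align}\label{count}
\Phi(H_{h,q+1})\le\Phi(H_{h,q})-\mathbf 1_{\{H_{h,q}\ne\{0\}\}}+mK\,\mathbf 1_{\{(h,q)\ \mathrm{bad}\}} .
\end{align}

Fix $q$. As $h$ varies, a given $\om$ lies in at most $1+2\log L/|\log\varrho|$ of the bands $L^{-1}\le\beta|\bar\om|\le L$. By \eqref{grad}, at most $K'$ values of $h$ are bad, where $K'$ does not depend on $q$.

Fix an integer $h_0>2mKK'$, and let $N\ge1$ be arbitrary. Some $h<h_0$ has at most $2NK'/h_0$ bad pairs $(h,q)$ with $q<2N$. If $H_{h,q}\ne\{0\}$ for all $N\le q<2N$, summing \eqref{count} would give
\[
0\le\Phi(H_{h,2N})\le-N+2NmKK'/h_0<0 .
\]
So $H_{h,q}=\{0\}$ for some $q\ge N$, and \eqref{sched} gives $R_{p_q}(\{0\})\le\beta_0\varrho^{\,q-h_0}$. Since $h_0$ does not depend on $N$, the proposition follows.
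\end{proof}

\subsection{Proof of the exponential decay}\label{end}

By Lemma \ref{ap},
\[
\lim_\nu\iint_{\Omega_p}|w^\nu|^2=\iint_{\Omega_p}\sum_i|a_{i,0}|^2+R_p(\{0\})^2 .
\]
Since $(a_{i,0})_i$ solves \eqref{lin}, the first term on the right is at most a constant times $e^{-2\lambda_0pT}$. In both cases of (T), the same is true of the second term for infinitely many $p$. By \eqref{bounds}, the left side is at least $Te^{-2\lambda(p+2)T}$ for large $p$. This contradicts $\lambda<\lambda_0$. Hence \eqref{claim} holds, and Theorem \ref{main} is proved.\qed

\section{Proof of Theorem \ref{neg}}\label{s5}

We first build a nonzero solution of the profile equations that does not depend on time. We then show that closed-loop solutions follow it for arbitrarily long times.

\subsection{A lattice of frequencies}

Write $\zeta^d=q_1\cdots q_d$ as follows. If $\zeta$ is an integer, take $d=1$ and $q_1=\zeta$. Otherwise take $q_1=5$, and let $q_2,\dots,q_d$ be powers of $3$, each at least $3$. In that case $\zeta$ has degree $d$ by Eisenstein's criterion. Indices $a$ are taken modulo $d$.

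Choose $\varpi\in(0,\infty)^d$ with $\zeta\varpi_a=q_a\varpi_{a+1}$. Its components are linearly independent over $\Q$. Let $(\mathbf e_a)$ be the standard basis of $\Z^d$, and define $N\mathbf e_a=q_a\mathbf e_{a+1}$. Then $(Nz)\cdot\varpi=\zeta\,z\cdot\varpi$.

For $z\in\Z^d$ put
\[
|z|=\sum_a|z_a|,\qquad\|z\|=\sum_a\frac{|z_a|}{q_{a-1}},\qquad E(z)=\|Nz\|+\|z+Nz\|-\|z\| .
\]
Then $\|Nz\|=|z|$. If $d=1$, then $E(z)=2|z|$. If $d\ge2$, then $E(z)\ge2|z|-2\|z\|\ge\frac43|z|$. In both cases
\begin{align}\label{E}
E(\pm\mathbf e_a)=2,\qquad E(z)-2\ge|z|/3\quad\text{for }|z|\ge2 .
\end{align}

\subsection{A stationary profile}

Since $\varphi_1=-\zeta\varphi_2+(1+\zeta)\varphi_3$, the stationary form of \eqref{peq} for amplitudes $a_{i,z}(x)$ with frequencies $z\cdot\varpi$, $z\ne0$, is
\begin{align}\label{stat}
\Lambda_ia_{i,z}'=\ii(z\cdot\varpi)\Big(\frac{b_i}2\sum_{z'}a_{i,z'}a_{i,z-z'}+\gamma_iJ_{i,z}\Big).
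\end{align}
Here $a_{i,0}=0$ and $\gamma_i=\gamma_{ijk}+\gamma_{ikj}$. The resonant products are
\[
J_{1,z}=a_{2,-Nz}a_{3,z+Nz},\qquad J_{2,Nz}=a_{1,-z}a_{3,z+Nz},\qquad J_{3,z+Nz}=a_{1,z}a_{2,Nz},
\]
and all other $J_{i,z}$ vanish.

Normalize the eigenvectors at $u=0$ to be the coordinate vectors. Then $\Gamma_{iii}=\nabla\lambda_i\cdot r_i$ and
\[
l_1\cdot[r_2,r_3]=\frac{\Gamma_{123}}{\Lambda_3-\Lambda_1}-\frac{\Gamma_{132}}{\Lambda_2-\Lambda_1}=\frac{s_1(s_3-s_2)}{(s_1-s_2)(s_1-s_3)}\,\gamma_1 .
\]
So \eqref{nondeg} says that $\gamma_1b_3\ne0$, and that $b_2\ne0$ unless $d=q_1=1$.

\begin{proposition}\label{statprop}
For suitable $Q_2,Q_3\in\R$, system \eqref{stat} has a nonzero solution with
\[
a_{i,-z}=\overline{a_{i,z}},\qquad a_{1,z}(1)=0,\qquad a_{j,z}(0)=Q_ja_{1,z}(0)\quad(j=2,3).
\]
Each $x$-derivative of $a_{i,z}$ decays exponentially in $|z|$.
\end{proposition}

\begin{proof}
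For small $\sigma>0$ we set $Q_j=k_j\sigma^{-2}$ and
\[
a_{1,z}=\ii\sigma^{2+\|z\|}Y_{1,z},\qquad a_{j,z}=\ii\sigma^{\|z\|}Y_{j,z}\quad(j=2,3),
\]
where $Y_{i,z}$ is real, continuous in $x$ and odd in $z$. The problem becomes
\begin{align}
Y_{j,z}(x)&=k_jY_{1,z}(0)-\frac{s_jb_j}2(z\cdot\varpi)\int_0^x(Y_j*_\sigma Y_j)_z+\sigma^2B_{j,z}(Y,Y),\label{Yj}\\
Y_{1,z}(x)&=s_1\gamma_1(z\cdot\varpi)\,\sigma^{E(z)-2}\int_x^1Y_{2,-Nz}Y_{3,z+Nz}+\sigma^2B_{1,z}(Y,Y),\label{Y1}
\end{align}
with
\[
(Y*_\sigma Y)_z=\sum_{z'}\sigma^{\|z'\|+\|z-z'\|-\|z\|}\,Y_{z'}Y_{z-z'} .
\]
The term $B_j$ comes from $J_j$, and $B_1$ from the convolution in the first equation. Their coefficients contain only nonnegative powers of $\sigma$, by the triangle inequality.

We work in the Banach space with norm
\[
\sum_{i,z}\sup_x\,e^{\rho_i(x)|z|}|Y_{i,z}(x)|,\qquad\rho_1=2+x,\quad\rho_2=\rho_3=2-x .
\]
The weights are submultiplicative, they agree at $x=0$, and $\rho_1\ge\rho_2$. Integration from the inflow end gains a factor $1/|z|$, which compensates for $z\cdot\varpi$. So the convolution terms and the $B_i$ are bounded quadratic maps, uniformly in $\sigma\le1$.

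The nonzero exponents in $*_\sigma$ are bounded away from $0$, so the convolution terms converge in operator norm as $\sigma\to0$. By \eqref{E}, the part $|z|\ge2$ of the first term in \eqref{Y1} tends to zero in operator norm. By the implicit function theorem, it suffices to find a nonzero nondegenerate solution for $\sigma=0$.

Let $\sigma=0$. Then $Y_1$ is supported on the vectors $\pm\mathbf e_a$. Put $y_a=Y_{1,\mathbf e_a}(0)$. If the numbers $k_jy_a$ are small, \eqref{Yj} has a unique small solution by contraction, and it is nondegenerate. If $z\ge0$ componentwise, the convolution $*_0$ involves only $z'\ge0$ and $z-z'\ge0$. Induction on $|z|$ then gives
\[
Y_{j,z}(x)=c_z\,(-s_jb_jx)^{|z|-1}\prod_a(k_jy_a)^{z_a},\qquad c_z>0 .
\]
Insert this in \eqref{Y1} at $x=0$. The problem reduces to the $d$ equations
\begin{align}\label{red}
y_a=C_a\,(s_1s_3\gamma_1b_3k_2)\,k_3^2\,(s_2s_3b_2b_3k_2k_3)^{q_a-1}\,y_a\,y_{a+1}^{2q_a},\qquad C_a>0 .
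\end{align}

Take $|k_2|=|k_3|=k$. Choose the sign of $k_2$ so that the first bracket is positive. If $\zeta\ne1$, choose the sign of $k_3$ so that the second bracket is positive. If $\zeta=1$, that bracket is absent. Then \eqref{red} reads
\[
y_a\big(C_a'k^{2q_a+1}y_{a+1}^{2q_a}-1\big)=0,\qquad C_a'>0 .
\]
It has the positive solution $ky_{a+1}=(C_a'k)^{-1/(2q_a)}$, and these numbers are small for $k$ large. The Jacobian there has exactly one nonzero entry in each row and each column, so it is invertible. Thus the solution for $\sigma=0$ is nondegenerate.

Fix a small $\sigma>0$. The amplitudes decay exponentially in $|z|$, and by \eqref{stat} so do their derivatives.
\end{proof}

\subsection{Closed-loop solutions near the profile}

Let $G(u_1)=(Q_2u_1,Q_3u_1)$ and
\[
M=2+\sum_{i,z}|s_i|\,|z\cdot\varpi|\sup|a_{i,z}| .
\]
Fix $\mathcal K$ and $t_*$, and let $\eta>0$ be small. Consider the truncated sums
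\[
U_i=\sum_{|z|\le z_0}a_{i,z}(x)\,e^{\ii(z\cdot\varpi)\varphi_i/\eps}.
\]
Insert $\eps U$ into the $i$-th equation of \eqref{sys}. Up to $O(\eps^2)$, the result is $\eps$ times a finite sum of terms $h(x)e^{\ii\psi/\eps}$, with $\psi$ linear in $(t,x)$.

The terms with $D_i\psi=0$ make up the error in \eqref{stat} caused by truncation. For $z_0$ large, this error and its first two derivatives $\eps\partial_{t,x}$ are at most $\eta$. Each other term is cancelled by adding $-\eps^2he^{\ii\psi/\eps}/(\ii D_i\psi)$ to $\eps U_i$. Call the resulting real function $\tilde u$.

The functions $U_i$ satisfy \eqref{bc0} and $U_1(t,1)=0$. By the Riemann--Lebesgue lemma, $\B U$ and its derivatives $\eps\partial_t$ tend to zero uniformly in $t$. Hence, for $\eps$ small, $\tilde u$ solves the closed loop with an interior residual $f$ and a boundary residual $f^b$ such that
\[
\|(f,f^b)\|_{L^\infty}\le C\eta\eps,\qquad\|(f,f^b)\|_{W^{2,\infty}}+\|\tilde u\|_{W^{2,\infty}}\le C/\eps,\qquad|\tilde u_x|\le M-1 .
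\]
The constant $C$ does not depend on $\eta$ or $\eps$.

Let $\chi(t)$ be smooth, equal to $1$ near $t=0$ and to $0$ for $t\ge1$. Let $u$ solve the closed loop with residuals $\chi f$, $\chi f^b$ and with $u(0)=\tilde u(0)$. It coincides with $\tilde u$ for small $t$. On $[0,t_*+1]$, as long as $u$ is small and $|u_x|\le M$, Lemma \ref{class} gives
\[
\|u-\tilde u\|_{L^\infty}\le C_*\eta\eps,\qquad\|u(t)\|_{W^{2,\infty}}\le C_*/\eps,
\]
with $C_*$ independent of $\eta$ and $\eps$. By interpolation, $|u_x-\tilde u_x|\le C_*'\sqrt\eta<1$ if $\eta$ is small. So $u$ exists on $[0,t_*+1]$ and $|u_x|\le M$. On $[1,t_*+1]$ it is an exact closed-loop solution.

Finally, as $\eps\to0$,
\[
\eps^{-2}\|\tilde u(t)\|_{L^2}^2\to\sum_{i,\,|z|\le z_0}\|a_{i,z}\|_{L^2}^2
\]
uniformly in $t$. For small $\eta$ and then small $\eps$, we get
\[
c_1\eps\le\|u(t)\|_{L^2}\le\|u(t)\|_{L^\infty}\le c_2\eps,
\]
where $c_1,c_2>0$ depend only on the profile. Shifting time by $1$ proves Theorem \ref{neg}.\qed

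\appendix

\section{Proof of Lemma \ref{ap}}\label{A}

\emph{Step 1: differences have no Fourier peaks.} Let $\tau_\nu\ge0$ satisfy $\tau_\nu\to0$ and $e^{\ii\om_\nu\tau_\nu}\to1$ for all $\om\in V$. Put $\tilde w=w(\cdot+\tau_\nu,\cdot)$ and $v=\tilde w-w$.

Every real sequence $\xi_\nu$ is the sum of an element of $\mathcal V$ and a convergent sequence. Therefore $e^{-\ii\xi_\nu t}v_i(t,x_0)\rightharpoonup0$ for each $x_0$. Choosing $\xi_\nu$ to nearly attain the supremum, we get
\begin{align}\label{unif}
\|\widehat{\psi v_i(\cdot,x_0)}\|_{L^\infty}\to0\qquad\text{for all }\psi\in C_c^\infty(0,\infty).
\end{align}

\emph{Step 2: a trilinear limit.} We claim that $v_iv_jh\rightharpoonup0$ if $i\ne j$ and $h,D_kh=O(1)$ for some $k$. By symmetry we may assume that $j\notin\{i,k\}$.

It suffices to use test functions $\chi(x)\psi(\varphi_i)$. Split $\chi$ by a smooth partition of unity of mesh $\epsilon$. On each piece, replace $v_i,v_j,h$ by their values on a line $x=x_0$, transported along their own characteristics. The total error is $O(\epsilon)$. After inserting cutoffs, we are left with integrals
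\begin{multline*}
\iint\chi(x)f_1(\varphi_i)f_2(\varphi_j)f_3(\varphi_k)\,dt\,dx\\
=c\iint\hat f_1(\xi)\,\hat f_2(-\xi-\xi')\,\hat f_3(\xi')\,\hat\chi\big((s_i-s_j)\xi+(s_k-s_j)\xi'\big)\,d\xi\,d\xi' .
\end{multline*}
By Schur's test, this is at most $C_\chi\|f_1\|_{L^2}\|\hat f_2\|_{L^\infty}\|f_3\|_{L^2}$. It tends to zero by \eqref{unif}, which proves the claim.

The claim also holds for $h=\eps\partial_xw_k$, and in the same way for $h=\eps\partial_x\tilde w_k$. To see this, let $w_k'$ be the average of $w_k$ over the times $[t,t+\epsilon\eps]$. Then
\[
\eps\partial_xw_k'=-s_k\epsilon^{-1}\big(w_k(t+\epsilon\eps,x)-w_k(t,x)\big)+O(\eps),
\]
and the claim applies to the main term. Also $|w_k-w_k'|\le C\epsilon$. An integration by parts in $x$ shows that the weak limit of $v_iv_j\,\eps\partial_x(w_k-w_k')$ is $O(\epsilon)$. Now let $\epsilon\to0$.

\emph{Step 3: the differences tend to zero.} By \eqref{weq},
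\[
\tfrac12D_i(v_i^2)=\sum_j\Sigma_{ij}v_iv_j-\sum_{j,k}\Gamma_{ijk}\big(v_iv_j\,\eps\partial_x\tilde w_k+w_jv_i\,\eps\partial_xv_k\big)+O(\eps).
\]
If $k=i$, then $v_i\eps\partial_xv_k=\eps\partial_x(v_i^2)/2$. If $k\ne i$, it is a multiple of $\eps D_i(v_iv_k)$ up to $O(\eps)$, as in \eqref{null}. Move the derivative onto $w_j$. The last term then has the same weak limit as a constant multiple of $v_iv_k\,\eps\partial_xw_j$.

By Step 2, the weak limit $e_i$ of $v_i^2$ satisfies $|D_ie_i|\le Ce_i$. For $r\le m$ we have $e_r(t,1)=0$, because $\B w^\nu$ is equicontinuous. At $x=0$ we have $\sum_{j>m}e_j\le C\sum_{r\le m}e_r$. Hence $e_i=0$ for $t>T$, that is, $v\to0$ in $L^2_{\rm loc}$ there.

\emph{Step 4: approximation by trigonometric sums.} Fix $\eta>0$ and $\Omega=I\times[0,1]$, with $I\subset(T,\infty)$ compact. There are a finite set $V_0\subset V$ and $\epsilon>0$ such that, for all $\nu$ in a member of the ultrafilter,
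\[
0\le\tau\le\epsilon,\quad\max_{\om\in V_0}|e^{\ii\om_\nu\tau}-1|\le\epsilon\quad\Longrightarrow\quad\|w^\nu(\cdot+\tau)-w^\nu\|_{L^2(\Omega)}\le\eta .
\]
Otherwise, since $V$ is countable, a diagonal choice of $\tau_\nu$ would contradict Step 3.

Let $\rho$ be a smooth probability density supported in $[0,\epsilon]$, and take $\kappa_\om$ as in \eqref{fejer}. The measures
\[
d\mu_\nu=\rho(\tau)\sum_\om\kappa_\om e^{-\ii\om_\nu\tau}\,d\tau
\]
are nonnegative, their mass tends to $1$, and $\int|e^{\ii\om_\nu\tau}-1|^2d\mu_\nu\to2(1-\kappa_\om)$. So if $\kappa_\om$ is close enough to $1$ on $V_0$, the limit of the $L^2(\Omega)$ distance from $w_i^\nu$ to $\int w_i^\nu(\cdot+\tau)\,d\mu_\nu$ is at most $2\eta$. On the other hand,
\[
\int w_i^\nu(t+\tau,x)\,d\mu_\nu=\sum_\om\kappa_\om e^{\ii\om_\nu\varphi_i}\int a_{i,\om}(t+\tau,x)\rho(\tau)\,d\tau+o(1)
\]
uniformly on $\Omega$, because the mollified functions are equicontinuous.

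Thus $w_i^\nu$ is approximated in $L^2(\Omega)$, as closely as we wish, by finite sums of the $e^{\ii\om_\nu\varphi_i}$ with coefficients independent of $\nu$. By asymptotic orthogonality, the best coefficients are the $a_{i,\om}$. Squaring these sums and passing to the limit proves the lemma.\qed

\section{Classical solutions and proof of Corollary \ref{cor}}\label{Bapp}

Add a term $f(t,x)$ with $|f|\le1$ to \eqref{sys}, and terms $f^b(t)$ to \eqref{bc0}--\eqref{bc1}, all of class $W^{2,\infty}$. Choose $\delta_0$ so that the eigenvalues of $A$ are real, distinct and nonzero for $|u|\le\delta_0$.

\begin{lemma}\label{class}
For $W^{2,\infty}$ solutions with $|u|\le\delta_0$ and $|u_x|\le M$,
\[
\|u(t)\|_{W^{2,\infty}}\le C_1e^{C_1t}\big(\|u(0)\|_{W^{2,\infty}}+\|(f,f^b)\|_{W^{2,\infty}}\big).
\]
Two such solutions satisfy
\[
\|(u-\tilde u)(t)\|_{L^\infty}\le C_1e^{C_1t}\big(\|(u-\tilde u)(0)\|_{L^\infty}+\|(f-\tilde f,f^b-\tilde f^b)\|_{L^\infty}\big).
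\]
Here $C_1$ depends only on the system, $\mathcal K$ and $M$. A solution can be continued as long as the bounds on $u$ and $u_x$ hold strictly.
\end{lemma}

\begin{proof}
Each of $v=u-\tilde u$, $u$, $u_t$ and $u_{tt}$ (the last through difference quotients) solves a linear system $v_t+A(x,u)v_x=Bv+\text{(source)}$, with $B$ bounded in terms of $M$. Its boundary conditions have the form in \eqref{lin}, with a bounded reflection matrix, up to a source. The sources are bounded by the data and by the quantities already estimated. The proof of Lemma \ref{gron}(a) applies to $(l_i(x,u)v)^2$ along the characteristics of $A(x,u)$, whose speeds are Lipschitz. This gives both estimates, since the equation expresses $x$-derivatives through $t$-derivatives.

For continuation, prescribe a $W^{2,\infty}$ control $h$ on a short interval of length $\tau$, with the correct initial value and slope. The classical local theory \cite{LY} gives a solution $u_h$, which is in $W^{2,\infty}$ by the same estimates. It depends on $h$ only in a strip of width $O(\tau)$ along $x=1$, over which $\int|\mathcal K|$ is small. So $h\mapsto\B u_h$ preserves a large ball of $W^{2,\infty}$ and is a contraction on it for the $L^\infty$ norm.
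\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Apply Theorem \ref{main} with $\lambda=C_1+2$, and decrease $\delta$ so that $|u|<\delta_0$. As long as $|u_x|\le M$, interpolation gives
\[
\|u(t)\|_{C^1}^2\le C\|u(t)\|_{L^\infty}\|u(t)\|_{W^{2,\infty}}\le C'Me^{-2t}.
\]
Choose $t_*$ so that the right side is at most $M^2/4$ for $t\ge t_*$. The bound $|u_x|\le M$ then persists after $t_*$, and $u$ is global. Since $u(t)\to0$, Theorem \ref{main} applies with any larger rate from a later time on. The same interpolation concludes the proof.
\end{proof}

\end{document}
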